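# Tight Probe Bounds for Row-by-Row Min-Sum Product of Random Matrices with Local Preprocessing

Claude

*Autonomous unpublished manuscript*

## Abstract

Felzenszwalb and McAuley showed that the min-sum product of two $n\times n$ matrices with independent uniform entries can be computed in $O(n^2\log n)$ expected time. For shortest paths in random complete graphs, a similar logarithm turned out to be removable. We show that for min-sum product it is necessary in a broad model of computation. The algorithm outputs the product row by row and keeps at most $n^{3/2-\epsilon}$ bits between rows. It may scan sorted columns of the second matrix and probe arbitrary polynomial-size data structures built on disjoint sets of at most $n^{1-\epsilon}$ of its rows. Even with free computation and constant success probability, it needs $\Omega(\epsilon^2n^2\log n)$ probes of $O(\log n)$ bits, and this is tight in the model. For exact algorithms that treat rows separately and use only sorted lists and lookups, we show that the optimal expected number of accesses is $(\frac12+o(1))n^2\ln n$. This is one eighth of the number of additions in Felzenszwalb and McAuley's basic algorithm.

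## 1 Introduction

Min-sum matrix product is the expensive step in MAP inference for graphical models with third-order cliques and pairwise factors [5, 7]. For $n\times n$ matrices $A$ and $B$, the min-sum product (MSP) is the matrix $C$ with
$$C_{ik}=\min_j\,(A_{ij}+B_{jk}).\tag{1}$$
Throughout this paper the entries of $A$ and $B$ are independent and uniform on $[0,1]$.

Felzenszwalb and McAuley [5] compute $C$ in $O(n^2\log n)$ expected time by combining only small entries of $A$ and $B$. The logarithm comes from a coupon-collector effect. The smallest $O(n^2)$ sums determine most of $C$, and nearly all later sums land on entries that are already known. One might hope to avoid this waste by searching backward from the unknown entries, by hashing them, or by packing many candidates into a machine word.

Our main result is an unconditional $\Omega(n^2\log n)$ lower bound in a model that allows all of these techniques (Theorem 1). The model has three main restrictions. The output is produced row by row, at most $n^{3/2-\epsilon}$ bits are carried between rows, and, apart from sorted columns and a rarely used global table, preprocessing acts separately on sets of at most $n^{1-\epsilon}$ rows of $B$. The bound is tight, including its dependence on $\epsilon$ and on the word size (Theorem 2). It is not a lower bound for unrestricted random-access machines.

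We also find the leading constant for exact algorithms that compute each row separately from sorted rows, sorted columns and single entries of $B$. They need $(\frac12-o(1))n^2\ln n$ accesses, and a simple algorithm attains this (Theorem 3). The basic algorithm of [5] performs $(4+o(1))n^2\ln n$ additions, so within this class it can be improved by a factor of eight and no more.

### 1.1 Related Work

The algorithm of [5] improved, for uniform inputs, on the $O(n^{2.5})$ expected time of McAuley and Caetano [7]. In the worst case, Alman and Vassilevska Williams [1] recently obtained truly subcubic time. We know of no earlier lower bound above $\Omega(n^2)$ for uniform inputs in a model that admits the method of [5].

The closest work concerns shortest paths in randomly weighted complete graphs. Mehlhorn and Priebe [8] proved an $\Omega(n\log n)$ single-source bound for algorithms that read only sorted outgoing lists. That bound does not survive in slightly stronger models. Wilson and Zwick [11] reached $O(n)$ per source for exponential or uniform weights by also reading sorted incoming lists. Peres, Sotnikov, Sudakov and Zwick [9] had already reached $O(n^2)$ for all pairs. Sorted columns are our analogue of incoming lists, and we show that they do not remove the logarithm from MSP. The proof of Theorem 3 uses an adversary in the style of [8, 11], with sorted and random access as in [4].

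Our main model is a restricted cell-probe model [12]. Chakraborty, Kamma and Larsen [3] proved tight bounds for Boolean matrix-vector products when the matrix is stored verbatim with a limited number of extra bits. In our setting the input distribution is prescribed, and each part of the matrix may be re-encoded arbitrarily in polynomial space.

The proof of Theorem 1 borrows three ideas. We cut the computation into intervals and guess the memory state, following Borodin and Cook [2]. We isolate one of many players, following Phillips, Verbin and Zhang [10]. We track information and correlation together, one coordinate at a time, following Ko and Weinstein [6]. It is noted in [10] that the OR of $K$ random vectors of density $1/K$ costs only $O(\log K)$ bits per coordinate, which in our setting is a constant number of words. We work at density about $(\log K)/K$ and obtain $\Omega(\log^2K)$ bits per coordinate, even in the presence of a long advice string.

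## 2 Probe Complexity and Min-Sum Matrix Product

Fix constants $0<\epsilon\le1/2$ and $c\ge1$. A *word* has $\lfloor c\log_2n\rfloor$ bits, and a *table* is an array of at most $n^c$ words. The rows of $B$ are partitioned, independently of the input, into *slabs* of at most $n^{1-\epsilon}$ rows.

An $(\epsilon,c)$-*algorithm* has free access to $A$ and to a random string, which may also be used in building tables. Computation is free. The algorithm learns about $B$ through three kinds of adaptively chosen *probes*.

1) A *slab probe* reads one word from the table of a slab. This table is an arbitrary function of $A$ and of the rows of $B$ in that slab.

2) A *column probe* reads one index from the list of rows $j$ sorted by increasing $B_{jk}$, for a chosen column $k$.

3) A *global probe* reads one word from a table that is an arbitrary function of $A$ and $B$. At most $n^{2-\epsilon}$ global probes are allowed in total.

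The algorithm runs in $n$ *rounds* and outputs row $i$ of $C$ in round $i$. In each round, column lists must be read sequentially from the top. Memory is unlimited within a round, but at most $n^{3/2-\epsilon}$ bits pass from one round to the next. The algorithm *succeeds* if it outputs every $C_{ik}$ with additive error at most $n^{-3}$.

A slab table can hold sorted rows, hash tables, packed encodings, or even the entire partial product over that slab. The model includes the online problem in which $B$ is preprocessed in this way and the rows of $A$ arrive one at a time.

The algorithms in [5] do not proceed row by row, but their additions can be scheduled that way. With high probability every entry of $C$ is below $3\sqrt{\ln n/n}$. In round $i$, take each $j$ with $A_{ij}$ below this threshold and scan the sorted row $j$ of $B$ up to the threshold. For $c\ge5$ this uses $O(n^2\log n)$ expected probes, with one-row slabs and no memory between rounds.

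We write $\tilde O$ to hide powers of $\log n$. We use the following Chernoff bounds. If $Y$ is a sum of independent variables in $[0,s]$ and $E[Y]=m$, then
$$P(|Y-m|\ge\theta m)\le2e^{-\theta^2m/(3s)}\quad(0<\theta\le1),\qquad P(Y\ge R)\le2^{-R/s}\quad(R\ge6m).\tag{2}$$

## 3 The Lower Bound

We choose a threshold $t$ so that a typical entry of $C$ has $\Theta(\log n)$ sums below $t$, while a polynomially small fraction of entries have none. A slab does not know which entries the other slabs leave uncovered, and telling it is too expensive. We show that it must therefore spend $\Omega(\log n)$ bits per small sum, although almost all of these sums are redundant.

**Theorem 1** *Fix $0<\epsilon\le1/2$ and $c\ge1$, and let $\kappa=\epsilon^2/(20000c)$. On independent uniform inputs, the probability that an $(\epsilon,c)$-algorithm succeeds using at most $T=\kappa n^2\ln n$ probes tends to $0$ as $n\to\infty$.*

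*Proof:* Suppose the probability is bounded away from $0$ for infinitely many $n$, and take such an $n$ large. We construct a two-party protocol that contradicts Lemma 1 below. Define
$$\gamma=\frac\epsilon4,\qquad \tau=\frac\gamma4\ln n,\qquad t=\sqrt{\frac{2\tau}n},\qquad g=\lfloor n^{1/2-2\gamma}\rfloor,\qquad N=gn^{1-\gamma}.$$
Say that row $j$ of $B$ *hits* $(i,k)$ if $A_{ij}+B_{jk}<t$.

*Windows and groups.* Form $\lfloor n/g\rfloor\ge n/(2g)$ disjoint *windows* of $g$ consecutive rounds. Merge the slabs greedily into *groups* of between $n^{1-\gamma}$ and $3n^{1-\gamma}$ rows. There are at least $n^\gamma/3$ groups.

Consider one window and one group. Row $j$ is *private* if $A_{ij}<t$ for exactly one round $i$ of the window, and *public* otherwise. Private rows in the group belong to Bob, and the other private rows belong to Alice. For $i$ in the window and any $k$, define
$$x_{ik}=1\iff\text{some row of Bob hits }(i,k),$$
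$$z_{ik}=1\iff\text{no row of Alice hits }(i,k).$$
Let $U$ be the set of such pairs $(i,k)$ that no public row hits. Given $A$, the bits $x_{ik}$ and $z_{ik}$ depend on disjoint sets of entries of $B$, all in private rows. They are therefore mutually independent, and independent of the public rows.

Call the input *typical* if the following hold for every window and group.

(a) Conditioned on $A$, we have $P(x_{ik}=1)\le q:=4\tau n^{-\gamma}$ and $P(z_{ik}=1)\ge\rho:=n^{-\gamma/2}$.

(b) At least $N\tau/2$ pairs in $U$ have $x_{ik}=1$ and $z_{ik}=0$. At most $N$ pairs have $x_{ik}=z_{ik}=1$.

(c) For every $k$ and $r$, at most $6gtr+\ln^2n$ of the first $r$ rows in the list of column $k$ belong to Bob.

(d) No sum $A_{ij}+B_{jk}$ is within $n^{-3}$ of $t$.

Lemma 2 shows that the input is typical with probability $1-o(1)$. Call a run *good* if its input is typical and it succeeds with at most $T$ probes. Good runs have probability bounded away from $0$.

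Fix a good run, and pick a window and a group uniformly at random. By Markov's inequality, each of the following bounds on the probes made during the window fails with probability less than $1/3$:
$$\begin{aligned}
\text{slab probes to the group}&\le18\kappa N\ln n,\\
\text{column probes}&\le6\kappa gn\ln n,\\
\text{global probes}&\le6gn^{1-\epsilon}.
\end{aligned}\tag{3}$$
So every good run satisfies (3) for some window and group. Hence we can fix one window and one group such that, with probability $\Omega(n^{-2})$, the run is good and satisfies (3) for them.

*The advice.* To each such run we associate an advice string with three parts:

- the memory state at the start of the window;
- the answers to the global probes made during the window;
- all triples $(k,r,j)$ such that position $r$ of the list of column $k$ is read during the window and holds a row $j$ of Bob.

The first two parts have $\tilde O(n^{3/2-4\gamma})$ bits. Apply (c) to the longest prefix read in each column. By (3), the number of triples is at most
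$$6gt\cdot6\kappa gn\ln n+n\ln^2n=\tilde O(n^{3/2-4\gamma}),$$
where we used $\gamma\le1/8$. Thus the whole advice has $\tilde O(Nn^{-\gamma})$ bits.

Fix the most likely advice string. Let $W$ be the event that the run is good, satisfies (3) and has this advice. By averaging, we can also fix $A$, the random string and the public rows so that, over the choice of the private rows,
$$P(W)\ge e^{-S},\qquad S=\tilde O(Nn^{-\gamma}).\tag{4}$$
The set $U$ is now fixed. Since $W$ has positive probability, $A$ satisfies (a).

*The protocol.* Alice and Bob know everything we have fixed, as well as their own rows. Alice simulates the window, starting from the memory state in the advice.

She answers probes to slabs outside the group herself. For a probe to a slab in the group, she sends the slab and the address to Bob, who returns the word. She answers global probes from the advice. For a column probe she uses the advice if the position appears there. Otherwise she returns the next row in the sorted order of the rows that do not belong to Bob. On $W$ all these answers are correct.

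Finally Alice announces the pairs $(i,k)\in U$ for which $z_{ik}=1$ and the simulated output is below $t$. If $(i,k)\in U$ and $z_{ik}=1$, then $C_{ik}<t$ exactly when $x_{ik}=1$. So by (d), on $W$ she announces precisely the pairs in $U$ with $x_{ik}=z_{ik}=1$.

On every input we truncate or pad the protocol to $\lfloor18\kappa N\ln n\rfloor$ exchanges, and we truncate the announcement to at most $N$ pairs. By (3) and (b) nothing is lost on $W$. There are at most $n^{3c}$ possibilities for each exchange and at most $n^{3N}$ announcements. The number of transcripts is therefore at most $e^b$, where
$$b=(54c\kappa+o(1))N\ln^2n.$$

*The contradiction.* Apply Lemma 1 to the coordinates in $U$. Together with (b) it gives
$$\frac{N\tau}2\le\frac{b+S}{\ln(\rho/(8q))}+\frac{2S}\rho.$$
Here $\ln(\rho/(8q))=(\gamma/2-o(1))\ln n$, and $S/\rho=o(N)$ by (4). Dividing by $N\ln n$ yields
$$\frac\gamma8\le\frac{108c\kappa}\gamma+o(1)=\frac{108}{1250}\gamma+o(1),$$
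which is false for large $n$. $\square$

The next lemma is the core of the argument. It says that a protocol which finds the intersection of a sparse random set with a denser one must also pay for the elements of the sparse set that lie outside the intersection. This remains true when the protocol works only on a very unlikely event.

**Lemma 1** *Suppose Bob and Alice have independent inputs that determine vectors $x$ and $z$ in $\{0,1\}^U$, respectively. Suppose all coordinates are independent, with $P(x_u=1)\le q$ and $P(z_u=1)\ge\rho>8q>0$. Let $\Pi$ be the transcript of a deterministic protocol with at most $e^b$ transcripts. Let $W$ be an event of probability at least $e^{-S}$ on which $\Pi$ determines $\{u:x_u=z_u=1\}$. Then*
$$E\big[\,|\{u:x_u=1,\ z_u=0\}|\ \big|\ W\big]\le\frac{b+S}{\ln(\rho/(8q))}+\frac{2S}\rho.$$

*Proof:* Let $\mu$ be the law of $(x,z,\Pi)$ and let $\nu$ be its law given $W$. We write $D$ for Kullback–Leibler divergence and $I$ for mutual information, both in nats. Expectations and mutual informations are taken under $\nu$ unless indicated otherwise. Since $\nu\le e^S\mu$ pointwise, $D(\nu\|\mu)\le S$.

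The inputs that produce a given transcript form a product set. So under $\mu$ the vectors $x$ and $z$ are independent given $\Pi$. Mutual information is the smallest divergence from a product distribution, and hence
$$I(x;z\mid\Pi)\le E\,D(\nu_{xz|\Pi}\|\mu_{xz|\Pi})\le D(\nu\|\mu)\le S.\tag{5}$$
We also have
$$E\,D(\nu_{xz|\Pi}\|\mu_{xz})=I(x,z;\Pi)+D(\nu_{xz}\|\mu_{xz})\le b+S.\tag{6}$$

Order $U$ arbitrarily. Let $\lambda_u$ be the conditional law under $\nu$ of $(x_u,z_u)$ given $(\Pi,x_{<u},z_{<u})$. Let $D_u=D(\lambda_u\|\mu_{x_uz_u})$, and let $I_u$ be the mutual information between the two bits under $\lambda_u$. Since $\mu_{xz}$ is a product over coordinates, the chain rule and (6) give
$$\sum_uE[D_u]\le b+S.\tag{7}$$
Two applications of the chain rule, followed by (5), give
$$\sum_uE[I_u]=\sum_uI(x_u;z_u\mid\Pi,x_{<u},z_{<u})\le\sum_uI(x_u;z\mid\Pi,x_{<u})=I(x;z\mid\Pi)\le S.\tag{8}$$

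Let $L=\ln(\rho/(8q))$. We claim that for every value of the conditioning,
$$\lambda_u(1,0)\le\frac{D_u}L+\frac{2I_u}\rho.\tag{9}$$
The transcript determines $x_uz_u$ on $W$, so $\lambda_u(1,1)$ is $0$ or $1$. If it is $1$, the left side of (9) vanishes. Otherwise let $\alpha=\lambda_u(1,0)$ and $\beta=\lambda_u(0,1)$. These are the marginal probabilities of $x_u=1$ and $z_u=1$.

Suppose $\beta\ge\rho/2$. The product of the marginals gives mass at most $1-\alpha\beta$ to the support of $\lambda_u$. Therefore
$$I_u\ge-\ln(1-\alpha\beta)\ge\alpha\rho/2,$$
which proves (9).

Suppose instead that $\beta<\rho/2$. For any function $f$ of the two bits, Jensen's inequality gives $D_u\ge E_{\lambda_u}[f]-\ln E_\mu[e^f]$. Take $f=Lx_u-z_u$. The two bits are independent under $\mu$, and
$$\ln E_\mu[e^{Lx_u}]\le qe^L=\rho/8,\qquad\ln E_\mu[e^{-z_u}]\le-(1-1/e)\rho.$$
Since $1-1/e>5/8$,
$$D_u\ge\alpha L-\rho/2-\rho/8+(1-1/e)\rho\ge\alpha L,$$
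which again proves (9).

The lemma follows by taking expectations in (9), summing over $u$, and using (7) and (8). $\square$

**Lemma 2** *With probability $1-o(1)$, properties (a)–(d) hold for every window and group.*

*Proof:* Fix a window, a group $G$, and a round $i$ of the window. Given $A$, row $j$ hits $(i,k)$ with probability $p_j=\max(t-A_{ij},0)$. Call this the *weight* of row $j$. The weights are independent, lie in $[0,t]$, and have mean $t^2/2=\tau/n$.

By (2), except with probability $e^{-n^{\Omega(1)}}$, the total weight is $(1\pm1/\ln n)\tau$ and the weight of $G$ is $(1\pm1/\ln n)\tau|G|/n$.

A row of positive weight is public only if $A_{i'j}<t$ for another round $i'$ of the window. So the total weight of the public rows is a sum of independent terms in $[0,t]$, with mean at most $\tau gt=\tilde O(n^{-2\gamma})$. By (2) it is at most $n^{-3\gamma/2}$, except with probability $e^{-n^{\Omega(1)}}$.

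Fix an $A$ satisfying these estimates. Bob's rows have total weight between $(1-o(1))\tau n^{-\gamma}$ and $(3+o(1))\tau n^{-\gamma}$. Alice's rows have total weight $(1+o(1))\tau$. Since $t=o(1)$, a set of rows of total weight $m$ fails to hit $(i,k)$ with probability $\prod(1-p_j)=e^{-(1+o(1))m}$. Thus
$$(1-o(1))\tau n^{-\gamma}\le P(x_{ik}=1)\le q,\qquad P(z_{ik}=1)=n^{-\gamma/4+o(1)},\qquad P((i,k)\in U)=1-o(1).$$
This proves (a).

These three events are independent of each other and across $k$. So the expected number of $k$ with $(i,k)\in U$, $x_{ik}=1$ and $z_{ik}=0$ is at least $(1-o(1))\tau n^{1-\gamma}$. The expected number with $x_{ik}=z_{ik}=1$ is $o(n^{1-\gamma})$. By (2), except with probability $e^{-n^{\Omega(1)}}$, the first count is at least $\tau n^{1-\gamma}/2$ and the second is at most $n^{1-\gamma}$. Summing over the $g$ rounds gives (b).

For (c), condition on $B$, which fixes the column lists. Rows are private independently, each with probability at most $gt$. By (2), the bound fails for a given $k$ and $r$ with probability at most $2^{-\ln^2n}$.

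A union bound over the polynomially many choices establishes (a)–(c). Finally, each of the $n^3$ sums has density at most $2t$ within distance $n^{-3}$ of $t$. So (d) fails with probability at most $4t=o(1)$. $\square$

### 3.1 A Matching Upper Bound

The factor $\epsilon^2/c$ in Theorem 1 is correct. The following construction shows this. Its tables depend on $A$, so it does not give a faster way to compute MSP from scratch.

**Theorem 2** *Fix $0<\epsilon\le1/2$ and $c\ge4$. For large $n$ there is an $(\epsilon,c)$-algorithm that always succeeds and makes $O((\epsilon^2/c)\,n^2\log n)$ expected probes on independent uniform inputs. The implied constant is absolute.*

*Proof:* Use $K=\Theta(n^\epsilon)$ slabs, and choose $t$ with $nt^2/2=\ln K$. Each slab stores its partial product, that is, (1) with $j$ restricted to the slab, to precision $n^{-3}$.

For each $i$, the slab also stores a packed list of the columns $k$ whose partial minimum is below $t$. A list item consists of the gap $d$ from the previous column, written in $O(1+\log d)$ bits, and the partial minimum rounded down to a multiple of $t/K^2$.

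In round $i$ we read all $K$ lists. They contain at most $n\ln K$ items in expectation, and their gaps sum to at most $nK$. Since $\log_2d\le\log_2K+d/K$, their expected total length is $O(n\log^2K)$ bits. Reading them takes $O((\epsilon^2/c)\,n\log n+K)$ expected probes.

If column $k$ appears in some list and a unique slab has the smallest rounded value, one more probe retrieves $C_{ik}$. Otherwise we probe all $K$ slabs. The latter case requires either that $C_{ik}\ge t$ or that two sums fall in the same rounding interval below $t$. Its probability is at most
$$(1-t^2/2)^n+n^2\cdot\frac{t^2}2\cdot\frac{t^2}{K^2}=O(1/K).$$
So retrieving the values takes $O(n)$ expected probes per round. $\square$

### 3.2 The Restrictions

Because computation is free, each restriction of the model is needed for a probe bound of this size.

1) With a single slab of $n$ rows, or with $n^2$ global probes, the algorithm can read $C$ from a table in $n^2$ probes, provided $c\ge4$.

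2) With $\tilde O(n^{3/2})$ bits of memory, it can read and retain all entries of $B$ below $3\sqrt{\ln n/n}$. With high probability these and $A$ determine $C$.

3) If it may output $C$ column by column, it can read the small entries of each column once, for a total of $\tilde O(n^{3/2})$ probes. This uses the fact that $A$ is free.

In particular, the exponents $1$, $2$ and $3/2$ in the limits on slab size, global probes and memory cannot be increased.

## 4 The Leading Constant for Sorted Lists

A *list algorithm* computes each row of $C$ separately and must be exactly correct on every input. It knows the corresponding row of $A$. One *access* returns the next entry of a sorted row of $B$, the next entry of a sorted column, or a specified entry $B_{jk}$. We call the last kind a *lookup*. Each access gives both the position and the exact value.

In this section we write $a$ for a row of $A$ and $C_k=\min_j(a_j+B_{jk})$. Algorithm 1 scans sorted rows until about $\sqrt n$ outputs remain unknown, and finishes these by lookups.

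**Algorithm 1** Compute one row of $C$

```
1:  t := sqrt(ln(n) / n);  v[k] := ∞ for all k
2:  for each j with a[j] < t do
3:      for k in increasing order of B[j,k] do
4:          s := a[j] + B[j,k]
5:          if s ≥ t then break
6:          v[k] := min(v[k], s)
7:  for each k with v[k] = ∞ do
8:      for j in increasing order of a[j] do
9:          if a[j] ≥ v[k] then break
10:         v[k] := min(v[k], a[j] + B[j,k])
11: return v
```

**Theorem 3** *On independent uniform inputs, applying Algorithm 1 to every row computes $C$ with at most $\frac12n^2\ln n+O(n^2\sqrt{\log n})$ expected accesses. Every list algorithm needs at least $(\frac12-o(1))n^2\ln n$ expected accesses.*

*Proof:* It suffices to consider one row. Lines 2–6 examine every sum below $t$, so they find all $C_k<t$. Lines 7–10 stop only when no remaining $j$ can improve the value. Hence Algorithm 1 is correct.

Lines 2–6 make at most $n^2t^2/2+nt=\frac12n\ln n+\sqrt{n\ln n}$ expected accesses. Line 10 looks up $B_{jk}$ only if $C_k\ge\max(t,a_j)$. Indeed, if $a_j>C_k$ then the minimizer precedes $j$, and the loop stops before looking up $B_{jk}$. Considering the $n-1$ sums that do not involve $j$, the probability of this lookup is at most
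$$\int_0^1e^{-(n-1)\max(t,y)^2/2}\,dy\le\Big(t+\frac1{(n-1)t}\Big)e^{-(n-1)t^2/2}=O\Big(\frac{\sqrt{\log n}}n\Big).$$
Summing over $j$ and $k$ proves the upper bound.

For the lower bound, fix $0<\delta<1/2$ and $0<\eta<1$, and redefine $t$ by $nt^2/2=\delta\ln n$. Let
$$J=\{j:a_j\le(1-\eta)t\},\qquad Z=\{k:C_k>t\}.$$
Call $(j,k)$ *small* if $j\in J$ and $a_j+B_{jk}<t$.

By (2), with high probability the weights $\max(t-a_j,0)$ sum to $(\delta+o(1))\ln n$, and those in $J$ sum to $((1-\eta^2)\delta+o(1))\ln n$. Applying (2) to $B$, we find that with probability $1-o(1)$:

- $|Z|=n^{1-\delta+o(1)}$;
- there are $((1-\eta^2)\delta+o(1))\,n\ln n$ small pairs;
- every row of $B$ has at most $2nt$ entries below $t$;
- every column has at least $\eta nt/2$ entries below $\eta t$.

Consider a run on such an input, with any random choices fixed. We may assume it makes at most $n\ln n$ accesses. Call a column *deep* if an entry of value at least $\eta t$ was read from its sorted list. There are at most $2\ln n/(\eta t)=o(|Z|)$ deep columns. Call a row $j\in J$ *open* if no entry of value at least $t-a_j$ was read from its sorted list.

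Suppose $j$ is open and $k\in Z$ is not deep. We claim that $B_{jk}$ was looked up. Since $B_{jk}>t-a_j\ge\eta t$, it was not read from either sorted list. If it was not looked up, lower it to $t-a_j$. The new value still exceeds everything read from those two lists, so the run is unchanged. But $C_k$ drops to $t$, contradicting correctness.

Each open row therefore accounts for $(1-o(1))|Z|$ lookups, so there are at most $n^{\delta+o(1)}$ open rows. They contain at most $2nt\cdot n^{\delta+o(1)}=o(n)$ small pairs. All other small pairs were read from row lists. So with probability $1-o(1)$ the algorithm makes at least $((1-\eta^2)\delta-o(1))\,n\ln n$ accesses. Letting $\delta\to1/2$ and $\eta\to0$ completes the proof. $\square$

Algorithm 1 performs one addition per access. For comparison, the basic algorithm of [5], without its optional speedups, adds $A_{ij}$ and $B_{jk}$ whenever both are below $M=\max_{ik}C_{ik}$.

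To estimate $M$, let $nt^2/2=\delta\ln n$ for any fixed $\delta>0$. Each event $C_{ik}>t$ has probability $(1-t^2/2)^n\sim n^{-\delta}$. Two distinct such events are independent unless they share a row or column, in which case their joint probability is $(1-t^2+t^3/3)^n\sim n^{-2\delta}$. Markov's inequality for $\delta>2$ and Chebyshev's inequality for $\delta<2$ give $M^2=(4+o(1))\ln n/n$ with high probability.

By (2), applied at fixed thresholds just above and below this value of $M$, every column of $A$ and every row of $B$ has $(1+o(1))nM$ entries below $M$. So with high probability the basic algorithm performs
$$(1+o(1))n^3M^2=(4+o(1))n^2\ln n$$
additions, which is eight times the optimum in Theorem 3.

## 5 Conclusion

For uniform random matrices, the $O(n^2\log n)$ bound of Felzenszwalb and McAuley is optimal among row-by-row algorithms with the preprocessing and memory allowed in Section 2. Backward scans, which remove the logarithm for random shortest paths, do not remove it here, even when combined with arbitrary encodings of large parts of $B$. Among list algorithms the best leading constant is $1/2$.

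Whether an unrestricted word RAM can achieve $O(n^2)$ remains open. A nearer question is whether Theorem 1 still holds when each column of $B$ also has an arbitrary table. Our proof uses the fact that sequential column scans reveal few of Bob's entries, whereas a hash of a column can depend on all of them.
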